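\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\eps}{\varepsilon}

\title{GSP at Midnight --- Small Externalities Cost a Factor of $k$\\ in Large $k$-Slot Auctions for Value Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilkens, Cavallo and Niazadeh identify the generalized second price (GSP) auction as the efficient auction that is truthful for value maximizers, and they extend it to every single-parameter domain. We show that this extension can fail, even approximately, arbitrarily close to a single-parameter domain.

Consider $n$ advertisers and $k$ identical premium slots, with all other ads placed in slots of tiny positive click-through rate. Let each advertiser's private value per click vary by a factor of at most $1+\eps$ with the set of premium ads. At $\eps=0$, GSP is truthful and efficient. For every fixed $k$ and $\eps>0$, the best welfare ratio of a universally truthful randomized auction tends to exactly $k$ as $n$ grows. Serving only the highest bidder attains this ratio. The same holds when losing ads get no clicks, provided that a loser cannot change who wins. For $k$ side-by-side single-slot auctions, a lower bound of $\Omega(k)$ needs only $\mathrm{poly}(k/\eps)$ bidders.
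\end{abstract}

\section{Introduction}

In 2017, Wilkens, Cavallo and Niazadeh~\cite{wcn} offered an explanation for the long life of GSP. Advertisers, they argued, are \emph{value maximizers}, who buy as much as they can while the price stays within their value. GSP is truthful for such bidders~\cite{ampp}. This suggests taking efficiency and truthfulness for value maximizers as the definition of GSP, and they proved that every single-parameter domain has such an auction. The motivation was practical: pages of ads are growing more complex, and platforms would like to keep GSP.

On a complex page, however, the worth of a click may depend on the neighboring ads. A visitor who has just seen a rival's offer may be a little less likely to buy. For profit maximizers this causes no difficulty, since the Vickrey-Clarke-Groves (VCG) auction remains truthful and efficient. For value maximizers, one might hope that a small dependence costs a small amount of welfare.

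We show that it can cost a factor of $k$ with $k$ slots, however small the dependence is. In a large market, no truthful auction can reliably find even \emph{two} valuable advertisers. So the single-parameter assumption in~\cite{wcn} cannot be replaced by an approximate one.

\subsection{Advertisers Who Notice Their Neighbors}

\begin{definition}[Informal]
An advertiser has \emph{$\eps$-externalities} if her private value per click may depend on the set of winning ads, but only by a factor of $1+\eps$.
\end{definition}

Winners have click-through rate $1$ and losers have rate $\alpha$. The \emph{welfare ratio} of an auction is the worst case of optimal welfare divided by the auction's expected welfare. Our lower bounds apply to arbitrary distributions over truthful, individually rational auctions. As in~\cite{wcn}, truthfulness may fail on a null set of types.

\paragraph{Identical Slots}
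With $k$ identical premium slots and $0<\alpha\le 1/n^2$, the optimal ratio tends to $k$ as $n\to\infty$, for every fixed $\eps>0$ (Theorem~\ref{thm:slots}). The result extends to $\alpha=0$ for auctions in which a loser cannot change the set of winners while remaining a loser. GSP has this property. The market size needed by our proof is doubly exponential in $\mathrm{poly}(k/\eps)$.

\paragraph{Side-by-Side Auctions}
Now suppose that each of the $k$ slots has its own pool of bidders. With $\mathrm{poly}(k/\eps)$ bidders and any $0<\alpha\le1/5$, the ratio is at least $(1-O(\eps))\,k/(1+\alpha k)$ (Theorem~\ref{thm:pools}). For fixed $\eps$, the loss can thus be polynomial in $n$.

\paragraph{Why Truthfulness Fails}
When the $k$ highest bids win, nobody can change the winning set without changing her own status. So preferences over neighbors are harmless if they only break ties. The trouble is that they also affect what a bidder can afford. A bidder near her price can accept one neighbor and reject another, and a bidder far above her price can imitate her.

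Our proof studies \emph{locks}, which are pairs of bidders who both win although each would prefer to win without the other. An auction that finds two valuable bidders must lock many pairs. We show that a suitable four-cycle of locks forces a new lock at strictly lower values. Repeating this yields many locks involving bidders who look like the rest of the crowd, and there are too few slots for that.

\subsection{Related Work}

The closest work concerns value maximizers with general valuations. Wilkens et al.~\cite{wcnt} give a family of truthful greedy auctions and show that this family guarantees only a $\Theta(n)$ approximation. Our upper bound uses their greedy idea. Fadaei and Bichler~\cite{fb} prove that deterministic truthful multi-unit auctions cannot guarantee more than a $1/n$ fraction of the optimal revenue. They point to randomization and restricted valuations as ways to do better. Our lower bounds, in a model with externalities, survive both. They hold for randomized auctions and for valuations arbitrarily close to single-parameter ones, and they bound welfare, hence also revenue.

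Constant-factor lower bounds are known for other departures from the basic model. Lv et al.~\cite{lv} prove a bound of $5/4$ for auctions that extend both GSP and VCG to mixed populations. Zheng et al.~\cite{zheng} prove a bound of $2$ when externalities act on budgets. Auctions in which losers care about the winner's identity were studied, with quasilinear bidders, by Jehiel et al.~\cite{jms}.

Our use of cyclic preferences comes from matching and coalition formation. It goes back to the roommates example of Gale and Shapley~\cite{gs}. Rodr\'iguez-\'Alvarez~\cite{ra} shows that strategy-proof, individually rational, non-bossy and flexible coalition formation rules must severely restrict the feasible coalitions. Those models have no prices, so an agent can reject any partner. Here a bidder can reject a partner selectively only when her price is within a factor $1+\eps$ of her report. The auction chooses that price as an arbitrary function of the other reports, and most of our work goes into handling this freedom.

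\section{Model and Preliminaries}

Throughout, $k\ge2$, $0<\eps\le1$ and $0\le\alpha\le1/5$. An outcome $o\in\mathcal O$ is a set of \emph{winners} among the $n$ bidders. Bidder $i$ gets $x_i(o)=1$ clicks if $i\in o$ and $x_i(o)=\alpha$ otherwise. We use two domains.
\begin{itemize}
\item In the \emph{slot domain}, $\mathcal O$ consists of all sets of at most $k$ bidders.
\item In the \emph{pool domain}, there are $k$ pools of $q$ bidders each, so $n=kq$, and $\mathcal O$ consists of all sets with at most one bidder from each pool.
\end{itemize}

\begin{definition}
A \emph{type} is a function $v_i:\mathcal O\to(0,\infty)$, giving the value per click, such that $\max_o v_i(o)\le(1+\eps)\min_o v_i(o)$. The \emph{welfare} of $o$ is $\sum_i v_i(o)x_i(o)$.
\end{definition}

Bidders are the simple value maximizers of~\cite{wcn}. Bidder $i$ maximizes $v_i(o)x_i(o)$ subject to a price per click of at most $v_i(o)$, and breaks ties toward lower prices. Constant types give the single-parameter model, where GSP has ratio $1$.

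\paragraph{Auctions and Truthfulness}
An auction maps a profile $v$ to an outcome $f(v)$ and prices per click $p_i(v)$. All auctions are individually rational, meaning that $p_i(v)\le v_i(f(v))$. An auction is \emph{truthful} if, for every $i$ and $v_{-i}$, reporting $v_i$ is optimal for Lebesgue-almost every type $v_i$. Our lower bounds need only the following weaker condition, which truthful auctions satisfy with $\kappa=0$.

\begin{definition}
An auction is \emph{$\kappa$-truthful} if the following holds for every $i$ and $v_{-i}$, almost every $v_i$, and every $v_i'$. With $o=f(v_i,v_{-i})$ and $o'=f(v_i',v_{-i})$,
\[
p_i(v_i',v_{-i})\le v_i(o')\quad\Longrightarrow\quad v_i(o')x_i(o')\le(1+\kappa)\,v_i(o)x_i(o).
\]
\end{definition}

A \emph{randomized} truthful (or $\kappa$-truthful) auction is a distribution over deterministic ones. We assume joint measurability in the random seed and the reports.

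An auction is \emph{non-bossy for losers} if, with the other reports fixed, any two reports with which a bidder loses give the same outcome. \textbf{When $\alpha=0$, we consider only such auctions and distributions over them.} When $\alpha>0$, we make no such assumption.

\section{GSP is Fragile}

\begin{theorem}\label{thm:slots}
Fix $k$ and $\eps$, and let $0\le\alpha\le1/n^2$. Let $\rho_n$ be the infimum of the welfare ratios of randomized truthful auctions in the slot domain with $n$ bidders. Then $\rho_n\to k$ as $n\to\infty$. A deterministic auction has ratio at most $k+2/n$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $M_i=\max_{o\ni i}v_i(o)$. Select the bidder $i$ with the largest $M_i$ and an outcome attaining it, breaking ties in a fixed order. Let $o_{-i}$ be the outcome that this rule picks when $i$ may not be selected. The selected bidder pays $M_{-i}=\max_{j\ne i}M_j$, unless the outcome is $o_{-i}$, in which case she pays nothing. The others pay nothing.

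Every bidder $i$ thus chooses between $o_{-i}$ for free and any other outcome containing her at price $M_{-i}$. If $M_i>M_{-i}$, she gets her favorite outcome. If $M_i<M_{-i}$, she gets the only option she can afford. So the auction is truthful, and it is non-bossy for losers. Its welfare is at least $M=\max_iM_i$, while the optimum is at most $kM+\alpha n(1+\eps)M\le(k+2/n)M$.
\end{proof}

The rest of this section proves the lower bound. All lemmas except Lemma~\ref{lem:rare} apply to both domains.

\subsection{From Prices to Levels}

Fix an integer $L\ge k$, to be chosen later, and set
\[
\lambda=(1+\eps)^{1/(k+3)},\qquad \tau=\frac1{2L+2},\qquad \kappa_0=\lambda^{\tau/2}-1.
\]
From now on, a \emph{report} is a function $r:\mathcal O\to\tau\mathbb Z\cap[-1,L+2]$ with $\max r-\min r\le k+2$. We call $r(o)$ its \emph{level} at $o$. Draw numbers $\eta_i(o)$ independently and uniformly from $[0,\tau/4]$. Report $r$ of bidder $i$ stands for the type
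\[
v_i(o)=\lambda^{r(o)+\eta_i(o)}.
\]
The same noise $\eta_i$ is used for all of her reports. Once the noise and the auction's seed are fixed, we obtain a map from report profiles to outcomes.

\begin{lemma}\label{lem:T}
For a randomized $\kappa_0$-truthful auction, this map almost surely has the following property.
\begin{enumerate}
\item[\textup{(T)}] Fix the reports of all bidders but $i$, and suppose that her reports $r,r'$ give outcomes $o,o'$. If $r(o')\ge r'(o')$, then $(x_i(o),r(o))\ge(x_i(o'),r(o'))$ lexicographically.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many report profiles. Given the seed and $\eta_{-i}$, each type of $i$ has a density. By Fubini's theorem, almost surely none of them is exceptional against any report profile of the others.

Let $v_i,v_i'$ correspond to $r,r'$. By individual rationality, the price of $o'$ is at most $v_i'(o')\le v_i(o')$. Hence $v_i(o')x_i(o')\le(1+\kappa_0)v_i(o)x_i(o)$. As $(1+\kappa_0)(1+\eps)\alpha<1$, bidder $i$ cannot lose in $o$ and win in $o'$. If $x_i(o)=x_i(o')>0$ and $r(o')>r(o)$, then $v_i(o')/v_i(o)\ge\lambda^{3\tau/4}>1+\kappa_0$, a contradiction. If $x_i(o)=x_i(o')=0$, then $o=o'$ by non-bossiness.
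\end{proof}

We call a map satisfying (T) a \emph{rule}, and we now fix one. In words, a bidder cares first about winning and then about her level, and she can profit from a lie whenever it does not overstate her level at the resulting outcome. One immediate consequence is:
\begin{enumerate}
\item[(L)] If $i$ loses with $r$, and $r'\le r$ on all outcomes containing $i$, then $i$ loses with $r'$.
\end{enumerate}
Another is the following relative of Maskin monotonicity.

\begin{lemma}\label{lem:stay}
Suppose that $i$ switches from $r$ to $r'$, changing the outcome from $o$ to $o'$, and that $r'(o)\ge r(o)$. Let $E\subseteq\mathcal O$. If every $y\notin E$ with $x_i(y)\ge x_i(o)$ satisfies $r(y)\ge r'(y)$ and $r(y)>r(o)$, then $o'\in E$.
\end{lemma}

\begin{proof}
Property (T) for $r'$ gives $x_i(o')\ge x_i(o)$. If $o'\notin E$, then $r(o')\ge r'(o')$ and $r(o')>r(o)$, which contradicts (T) for $r$.
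\end{proof}

\subsection{Locks and Corners}

A bidder is \emph{idle} if she reports the constant $1$. A \emph{background} is a profile of constant reports. Let $E_{ij}$ be the set of outcomes in which both $i$ and $j$ win. A \emph{state} is a pair $(s,t)\in\{0,\dots,L\}^2$, and we put
\[
\beta(s,t)=(2L+1-s-t)\,\tau\in(0,1).
\]

\begin{definition}
Let $i\ne j$ be idle in a background. Their \emph{lock reports} for state $(s,t)$ are as follows. Bidder $i$ reports $s+\beta(s,t)$ on $E_{ij}$ and $s+1$ elsewhere. Bidder $j$ reports $t+\beta(s,t)$ on $E_{ij}$ and $t+1$ elsewhere. The \emph{lock outcome} is the outcome when these replace their reports in the background.

The pair $(i,j)$ is \emph{locked} at $(s,t)$ if the lock outcome is in $E_{ij}$. It has a \emph{corner} at $(s,t)$ if $s,t\ge1$ and it is locked at $(s,t)$ but at neither $(s-1,t)$ nor $(s,t-1)$.
\end{definition}

Applying Lemma~\ref{lem:stay} with $E=E_{ij}$, first to $i$ and then to $j$, shows that locks are robust:
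\begin{enumerate}
\item[(R)] Let $(i,j)$ be locked at $(s,t)$. Suppose that $i$ reports at least $s+\beta(s,t)$ on $E_{ij}$ and at most $s+1$ on her other winning outcomes, and that $j$ does likewise with $t$ in place of $s$. Then both win.
\end{enumerate}

Call a pair \emph{cheap} if it is locked at a state with a zero coordinate. If $(i,j)$ is locked at $(0,t)$, then by (R) the idle bidder $i$ wins when $j$ alone leaves the background and reports the constant $t+1$. That profile does not depend on $i$. So a background has at most $2(L+1)kn$ cheap ordered pairs. In the pool domain, at most $2(L+1)q$ of them go from one given pool to another.

By lowering one coordinate at a time, we see that a pair locked at $(s,t)$ either is cheap or has a corner at some $(s',t')\le(s,t)$. At a corner, each bidder has a veto.

\begin{lemma}\label{lem:veto}
Let $(i,j)$ have a corner at $(s,t)$, and let $\beta'=\beta(s,t)+\tau$. Suppose that $i$ reports at most $s+1$ on outcomes where $i$ wins and $j$ loses, and at most $s-1$ elsewhere. Suppose that $j$ reports at most $t+\beta'$ on all outcomes where $j$ wins. With the others as in the background, $j$ loses.
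\end{lemma}

\begin{proof}
Note that $\beta'=\beta(s-1,t)=\beta(s,t-1)<1$. Define four reports according to which of $i,j$ win:
\[
\begin{array}{c|cccc}
 &\text{both}&\text{only }i&\text{only }j&\text{neither}\\\hline
H_i&s+\beta'&s+1&s&s-1\\
V_i&s-1&s+1&s&s-1\\
H_j&t+\beta'&t&t+1&t-1\\
V_j&t-1&t&t+1&t-1
\end{array}
\]
By (R), both win at $(H_i,H_j)$. By (T), therefore, no report of $i$ bounded by $s+1$ gives ``only $i$'' against $H_j$.

We claim that $i$ loses at $(V_i,H_j)$. Otherwise both win there. Switch $i$ to her lock report for $(s-1,t)$, which exceeds $V_i$ on $E_{ij}$. She still wins by (T), and so both win. Now switch $j$ to her lock report for $(s-1,t)$, which agrees with $H_j$ wherever $j$ wins. Both still win by Lemma~\ref{lem:stay}. Hence the pair is locked at $(s-1,t)$, a contradiction. Symmetrically, $j$ loses at $(H_i,V_j)$.

Next suppose that $(V_i,H_j)$ gives ``only $j$''. This is the best class of outcomes for $V_j$, and $V_j=H_j$ on it, so $(V_i,V_j)$ also gives ``only $j$''. Consider $(H_i,V_j)$, where $j$ loses. If it gives ``only $i$'', then $V_i$ gains by reporting $H_i$. If it gives ``neither'', then $H_i$ gains by reporting $V_i$. Both cases contradict (T).

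So $(V_i,H_j)$ gives ``neither'', the strictly worst class for $V_i$. The report of $i$ in the statement is at most $V_i$ everywhere, so by (T) it also gives ``neither'' against $H_j$. Now apply (L) to $j$.
\end{proof}

\subsection{Four Corners Force a Lower Lock}

Consider four distinct bidders who are idle in a background. Name them $1,2,3,4$, with indices taken modulo $4$. Let $Q=o\cap\{1,2,3,4\}$ denote the winners among them in outcome $o$, and let $P_i=\{i,i+1\}$.

\begin{lemma}\label{lem:square}
Let $s_1=s_3=s$ and $s_2=s_4=t$. Suppose that each pair $(i,i+1)$ has a corner at $(s_i,s_{i+1})$ and that its lock outcome there has $Q=P_i$. Then for some $i$, the pair $(i-1,i+1)$ is locked at $(s_{i+1}-1,s_{i+1}-1)$ in a background that differs from the given one as follows: $i$ reports the constant $s_i-2$, and $i+2$ either does the same or remains idle.
\end{lemma}

\begin{proof}
Write $\beta=\beta(s,t)$ and $\beta'=\beta+\tau$. Define reports $a_i$ under which each bidder slightly prefers her successor to her predecessor:
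\[
\begin{array}{l|l@{\qquad\qquad}l|l}
\text{if $i$ wins}&a_i&\text{if $i$ loses}&a_i\\\hline
Q=P_i&s_i+\beta'&Q=P_{i+2}&s_i+2\\
Q=P_{i-1}&s_i+\beta&Q=P_{i+1}&s_i+1\\
\text{other $Q$ without $i+2$}&s_i&\text{other }Q&s_i\\
i+2\in Q,\ |Q|<4&s_i-1&&\\
|Q|=4&s_i-2&&
\end{array}
\]
Suppose that the conclusion fails. We first prove that
\begin{equation}\label{eq:star}
(a_1,a_2,a_3,\idle)\quad\text{gives}\quad Q\in\{P_2,P_3\}.
\end{equation}
We use three auxiliary reports.
\begin{itemize}
\item $b_1$ equals $a_1$ where $1$ wins. Where $1$ loses, it is $s_1+1$ if $Q=P_2$ and $s_1$ otherwise.
\item $b_2$ is $s_2+\beta'$ if $Q=P_2$, is $s_2-2$ on $E_{13}$, and is $s_2-1$ otherwise.
\item $b_3$ equals $a_3$ where $3$ wins. Where $3$ loses, it is $s_3+1$ if $1$ loses and $s_3$ otherwise.
\end{itemize}

\emph{Step 1: $(\idle,b_2,b_3,\idle)$ gives $Q=P_2$.} Start from the lock reports of $2$ and $3$, which give $P_2$. Switch $2$ to $b_2$. By (T) she wins at level at least $s_2+\beta'$, so $Q=P_2$. Switch $3$ to $b_3$, which equals her lock report when $Q=P_2$. By Lemma~\ref{lem:stay}, the outcome stays in $E_{23}$. By (T), her level is at least $s_3+\beta$. Together these force $Q=P_2$.

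\emph{Step 2: bidder $1$ loses at $(b_1,b_2,\idle,\idle)$.} This is Lemma~\ref{lem:veto} with $i=2$ and $j=1$.

\emph{Step 3: $(b_1,b_2,b_3,\idle)$ gives $Q=P_2$.} Suppose first that $1$ and $3$ both win. Switch $2$ to the constant $s_2-2$, and then switch $1$ and $3$ to their lock reports for $(s_1-1,s_1-1)$. Lemma~\ref{lem:stay} with $E=E_{13}$ applies to each switch. Indeed, $b_2$ is $s_2-2$ on $E_{13}$ and larger elsewhere, while $b_1$ and $b_3$ are at most $s_1-1$ on $E_{13}$ and at least $s_1$ elsewhere. So $(1,3)$ is locked as in the conclusion, contrary to assumption.

Suppose next that $1$ wins and $3$ loses. Then $3$ has level $s_3$. By Step 2, she can make $1$ lose by going idle. She then either loses at level $s_3+1$ or wins at level at least $s_3$. Since $s_3\ge1$, this contradicts (T).

So $1$ loses. By Step 1, going idle would give her $Q=P_2$, at level $s_1+1$. No other losing class has so high a level under $b_1$, so (T) gives $Q=P_2$.

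\emph{Step 4: restoring the reports.} Switch $b_2$ to $a_2$. They agree on $P_2$, which is the best class for $a_2$, so $Q=P_2$ persists. Switch $b_3$ to $a_3$. They agree wherever $3$ wins, so by (T) in both directions she still wins at level exactly $s_3+\beta$, and $Q=P_2$. Finally, switch $b_1$ to $a_1$. She loses by (L), at level at least $s_1+1$ by (T). This proves~\eqref{eq:star}.

\medskip
The hypotheses are invariant under rotating the indices, so all rotations of~\eqref{eq:star} hold. Consider the profile $(a_1,a_2,a_3,a_4)$, and suppose that $4$ loses. By~\eqref{eq:star}, going idle gives her $P_2$ or $P_3$, and $a_4\ge1$ on both. She wins in $P_3$, so (T) excludes that case. Since $P_2$ is her best losing class, (T) forces $Q=P_2$ at $(a_1,a_2,a_3,a_4)$. But then $1$ loses, and the rotated argument forces $Q=P_3$, a contradiction. So $4$ wins, and by symmetry all four win.

Now switch $2$ and then $4$ to the constant $s_2-2$. By Lemma~\ref{lem:stay} with $E=\{o:|Q|=4\}$, all four still win. Switch $1$ and $3$ to their lock reports for $(s_1-1,s_1-1)$. As in Step 3, the outcome stays in $E_{13}$. So the conclusion holds after all.
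\end{proof}

\begin{lemma}\label{lem:rare}
In the slot domain, let $d_u n^2$ be the largest number of ordered pairs locked at a single state $(s,t)$ with $s,t\le u$, over all rules and backgrounds. For fixed $k$ and $L$, we have $d_L\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Counting cheap pairs gives $d_0\le2(L+1)k/n$. Let $u\ge1$, and fix a rule, a background and a state with $1\le s,t\le u$. Let $G$ be the set of ordered pairs with a corner at $(s,t)$, and write $|G|=\gamma n^2$. By two applications of Cauchy--Schwarz, at least $\gamma^4n^4$ quadruples $(i_1,i_2,i_3,i_4)$ satisfy $\{i_1,i_3\}\times\{i_2,i_4\}\subseteq G$.

At most $2n^3$ of them repeat a bidder. An outcome has at most $k$ winners, so in at most $8kn^3$ of them does one of the four lock outcomes contain a third member of the quadruple. Lemma~\ref{lem:square} applies to the rest. Each of these is determined by an index $i$, the bidders in positions $i$ and $i+2$, one of the two possible new backgrounds, and a pair locked in that background at $(s_{i+1}-1,s_{i+1}-1)$. So there are at most $4\cdot n^2\cdot2\cdot d_{u-1}n^2$ of them, and $\gamma^4\le(8k+2)/n+8d_{u-1}$.

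Every pair counted by $d_u$ is cheap or has a corner at one of at most $L^2$ such states. Therefore
\[
d_u\le\frac{2(L+1)k}{n}+L^2\Big(\frac{8k+2}{n}+8d_{u-1}\Big)^{1/4},
\]
and the claim follows by induction on $u$.
\end{proof}

\subsection{Finding Two Valuable Bidders Requires a Lock}

Choose \emph{high} bidders $h_1,\dots,h_k$ at random, independently of the seed and the noise. In the slot domain, they form a uniform sequence of distinct bidders. In the pool domain, they are independent and $h_g$ is uniform in pool $g$. Let $\sigma(o)$ be the least $m$ such that two of $h_1,\dots,h_m$ win in $o$, and let $\sigma(o)=k+1$ if there is no such $m$. In the \emph{hard profile}, every high bidder reports
\[
r(o)=L-k+\sigma(o)\in[L-k+2,\,L+1],
\]
and everyone else is idle.

These reports reveal who the high bidders are. To remove that information, we compare with simpler profiles $\pi_{jm}$, for $1\le j<m\le k+1$. Let $\ell=L-k+\min(m,k)$.
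\begin{itemize}
\item If $m\le k$, then in $\pi_{jm}$ the pair $(h_j,h_m)$ makes its lock reports for $(\ell,\ell)$, the bidders $h_{m+1},\dots,h_k$ report the constant $\ell$, and all others are idle.
\item If $m=k+1$, then in $\pi_{jm}$ bidder $h_j$ reports the constant $\ell$, and all others are idle.
\end{itemize}
There are at most $k^2$ such profiles, and $\pi_{jm}$ depends only on $h_j,h_m,\dots,h_k$.

\begin{lemma}\label{lem:needle}
If two high bidders win at the hard profile, then for some $j<m$ one of the following holds:
\begin{enumerate}
\item[(a)] $m\le k$, and $h_j$ and $h_m$ both win at $\pi_{jm}$, so they are locked;
\item[(b)] some $h_g$ with $g<m$ and $g\ne j$ wins at $\pi_{jm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a bidder \emph{active} if she reports $r$. Starting from the hard profile, repeat the following step: if at least two bidders are active and one of the first two loses, make such a loser idle. Since $r\ge1$, property (T) shows that this cannot increase $\sigma$. So $\sigma\le k$ throughout.

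The active set always has the form $\{h_j\}\cup\{h_m,\dots,h_k\}$ with $j<m\le k+1$. When the process stops, either $m=k+1$, or $h_j$ and $h_m$ both win. In both cases the outcome lies in $E=\{o:\sigma(o)\le\min(m,k)\}$.

Switch the active bidders, one at a time, to their reports in $\pi_{jm}$. These reports take values in $[\ell,\ell+1]$, whereas $r\le\ell$ on $E$ and $r\ge\ell+1$ off $E$. By Lemma~\ref{lem:stay}, the outcome stays in $E$. This gives (a) or (b).
\end{proof}

Let $\theta$ be the probability that at least two high bidders win at the hard profile, and let $A=\lambda^{L+1+\tau/4}$. High bidders have values per click in $[A/(1+\eps),A]$, and idle bidders have values at most $A\lambda^{-L}$. All high bidders can win together, so the optimum is at least $kA/(1+\eps)$. In expectation, the auction gives high bidders at most $1+k\theta+\alpha k$ clicks, and it gives idle bidders at most $k+\alpha n$. Averaging over the hard profiles, its ratio is at least
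\begin{equation}\label{eq:ratio}
\frac{k}{(1+\eps)\big(1+k\theta+\alpha k+(k+\alpha n)\lambda^{-L}\big)}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:slots}]
Take $L=\lceil\log_\lambda(k/\eps)\rceil\ge k$, and consider any randomized $\kappa_0$-truthful auction. Condition on a seed and noise for which (T) holds, and fix $j<m$.

For event (a), condition on $h_{m+1},\dots,h_k$. This fixes the background, and $(h_j,h_m)$ is uniform among at least $(n-k)^2$ pairs. So (a) has probability at most $d_Ln^2/(n-k)^2$.

For event (b), condition on $h_j,h_m,\dots,h_k$. This fixes the at most $k$ winners at $\pi_{jm}$, and every other $h_g$ is uniform among at least $n-k$ bidders. So (b) has probability at most $k^2/(n-k)$.

By Lemmas~\ref{lem:rare} and~\ref{lem:needle},
\[
\theta\le k^2\Big(\frac{d_Ln^2}{(n-k)^2}+\frac{k^2}{n-k}\Big)\longrightarrow0,
\]
uniformly over auctions. Since $k\lambda^{-L}\le\eps$ and $\alpha n\to0$, the bound~\eqref{eq:ratio} is at least $k/(1+\eps)^2-o(1)$.

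A truthful auction remains truthful when restricted to the types for any smaller $\eps'>0$. Hence $\liminf\rho_n\ge k/(1+\eps')^2$ for all $\eps'\in(0,\eps]$, and so $\liminf\rho_n\ge k$.
\end{proof}

\section{The Lower Bound Extended}

\subsection{Markets of Polynomial Size}

The recursion in Lemma~\ref{lem:rare} takes a fourth root at every level, which is why Theorem~\ref{thm:slots} needs such a large market. In the pool domain, no recursion is needed.

\begin{theorem}\label{thm:pools}
In the pool domain, let $L=\lceil(k+3)\ln(kq/\eps)/\ln(1+\eps)\rceil$ and suppose that $q\ge9k^6L^4/\eps^2$. Then every randomized truthful auction (non-bossy for losers if $\alpha=0$) has welfare ratio at least
\[
\frac{k}{(1+\eps)(1+\alpha k+2\eps)}.
\]
\end{theorem}

The condition holds once $q\ge Ck^{10}\eps^{-6}\log^4(k/\eps)$, for an absolute constant $C$. Taking $\alpha=1/(5k)$ gives a ratio of at least $k/7$, and hence the following.

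\begin{corollary}
For every fixed $\eps>0$, there are pool domains with $\alpha>0$ and $n\to\infty$ in which every randomized truthful auction has welfare ratio at least $n^{1/11-o(1)}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:pools}]
Fix a rule, a background, two pools and a state $(s,t)$. Form the bipartite graph of pairs, from the first pool to the second, that have a corner at $(s,t)$. Suppose that it has a four-cycle. Each pool has at most one winner, so the cycle satisfies the hypotheses of Lemma~\ref{lem:square}. The lemma then locks two bidders from the same pool, which is impossible.

A bipartite graph with $q$ vertices on each side and no four-cycle has at most $q^{3/2}+q$ edges~\cite{kst}. So the number of pairs from the first pool to the second that are locked at any state is at most
\[
2(L+1)q+L^2(q^{3/2}+q)\le4L^2q^{3/2}.
\]
Conditioning as before, event (a) of Lemma~\ref{lem:needle} has probability at most $4L^2/\sqrt q$ for each of the $\binom k2$ choices of $j<m\le k$. Event (b) has probability at most $k/q$ for each of at most $k^2$ choices. Hence
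\[
\theta\le\frac{2k^2L^2}{\sqrt q}+\frac{k^3}{q}\le\frac{3k^2L^2}{\sqrt q}\le\frac{\eps}{k}.
\]
Also $(k+\alpha n)\lambda^{-L}\le n\lambda^{-L}\le\eps$. Now apply~\eqref{eq:ratio}.
\end{proof}

\subsection{Approximate Truthfulness}

The lower bound does not rely on bidders chasing infinitesimal gains. It does disappear if they ignore gains as large as the externalities themselves.

\begin{proposition}
Consider the slot domain with $0<\alpha\le1/n^2$, for fixed $k$ and $\eps$.
\begin{enumerate}
\item For some $\kappa_0=\Omega\big(\eps^2/(k^2\log(k/\eps))\big)$ independent of $n$, every randomized $\kappa_0$-truthful auction has ratio at least $k/(1+\eps)^2-o(1)$ as $n\to\infty$.
\item There is a deterministic $\eps$-truthful auction with ratio at most $1+2/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first part was shown in the proof of Theorem~\ref{thm:slots}, where $L=O(k\eps^{-1}\log(k/\eps))$ and $\kappa_0\ge\ln(1+\eps)/(4(L+1)(k+3))$.

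For the second part, run VCG on the winners' values alone. That is, choose $o$ to maximize $w(o)=\sum_{j\in o}v_j(o)$, charge losers nothing, and charge winner $i$ the positive part of
\[
c_i(o)=\max_{y\not\ni i}w(y)-\sum_{j\in o\setminus\{i\}}v_j(o).
\]
This is at most $v_i(o)$. A bidder can raise her value by more than a factor $1+\eps$ only by turning from a loser into a winner. But if $i$ loses, then $c_i(o')\ge v_i(o')$ for every $o'\ni i$. Since $c_i$ does not depend on $v_i$, these inequalities are strict for almost every such type, and she cannot afford to win. Finally, every value per click is at most $(1+\eps)w(o)$, so the optimum is at most $(1+2\alpha n)\,w(o)$.
\end{proof}

\section{Conclusion}

In single-parameter domains, GSP does for value maximizers what VCG does for profit maximizers. Arbitrarily small private externalities separate the two theories. VCG stays efficient, whereas in large markets with identical premium slots, no truthful auction for value maximizers has an asymptotically better guarantee than serving the highest bidder. A value-maximizing justification of GSP for such pages needs a further ingredient, such as externalities known to the platform or bidders who overlook small gains.

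Three questions remain open. We do not know the optimal ratio when $\alpha=0$ and losers may be bossy. We do not know it when the premium slots have well-separated click-through rates. We also do not know the smallest market in which the ratio for identical slots approaches $k$.

\begin{thebibliography}{10}

\bibitem{ampp}
G.~Aggarwal, S.~Muthukrishnan, D.~P\'al and M.~P\'al.
General auction mechanism for search advertising. In \emph{WWW}, 2009.

\bibitem{fb}
S.~Fadaei and M.~Bichler.
Truthfulness with value-maximizing bidders. arXiv:1607.03821, 2016.

\bibitem{gs}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

\bibitem{jms}
P.~Jehiel, B.~Moldovanu and E.~Stacchetti.
How (not) to sell nuclear weapons. \emph{American Economic Review}, 86, 1996.

\bibitem{kst}
T.~K\H{o}v\'ari, V.~T. S\'os and P.~Tur\'an.
On a problem of K.~Zarankiewicz. \emph{Colloquium Mathematicum}, 3, 1954.

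\bibitem{lv}
H.~Lv, Z.~Zhang, Z.~Zheng, J.~Liu, C.~Yu, L.~Liu, L.~Cui and F.~Wu.
Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. In \emph{AAAI}, 2023.

\bibitem{ra}
C.~Rodr\'iguez-\'Alvarez.
Strategy-proof coalition formation. \emph{International Journal of Game Theory}, 38, 2009.

\bibitem{wcn}
C.~A. Wilkens, R.~Cavallo and R.~Niazadeh.
GSP --- The Cinderella of mechanism design. arXiv:1701.05946, 2017.

\bibitem{wcnt}
C.~A. Wilkens, R.~Cavallo, R.~Niazadeh and S.~Taggart.
Mechanism design for value maximizers. arXiv:1607.04362, version of 2018.

\bibitem{zheng}
Y.~Zheng, Y.~Cheng, C.~Xu and X.~Deng.
Mechanism design for auctions with externalities on budgets. arXiv:2504.14948, 2025.

\end{thebibliography}

\end{document}
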